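# How many posterior draws does mean–variance learning need? Sharp exponents for posterior-guided exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior-guided exploration draws a Sharpe ratio from a law close to the Bayesian posterior and inserts it into the classical mean–variance feedback. We ask how much of the oracle's long-horizon performance survives when the prior is not Gaussian. For every compactly supported prior and any number of assets, we find the exact exponent of the quadratic loss under Thompson sampling, and the best worst-case exponent among policies with finite Kullback–Leibler penalty. With one asset the two worst-case exponents coincide and can be positive, so that no reward bias stabilizes wealth. With two assets they can have opposite signs. Averaging posterior draws removes the instability. We determine, in every dimension, the sharp fraction of the oracle's Sharpe-ratio exponent that an average of $n$ draws guarantees over all such priors. It is $-1$ for one draw, negative for two, positive from three on, and exactly $1/17$ for five or more.

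## 1 Introduction

When the market Sharpe ratio $\rho$ is known, the continuous-time mean–variance problem is solved by a linear feedback, and the Sharpe ratio of terminal wealth grows like $e^{|\rho|^2T/2}$ (Zhou and Li, 2000). For unknown $\rho$, Xiong and Zhou (2007) and De Franco et al. (2019) characterize the Bayes-optimal portfolio, the latter for general priors. Reinforcement learning instead randomizes the allocation (Wang and Zhou, 2020), with guarantees for many episodes of fixed length (Huang et al., 2024).

Chen, Yu and Zhao (2026) randomize the parameter itself. Their investor samples a Sharpe ratio, uses it in the classical feedback, and pays a multiplicative Kullback–Leibler (KL) penalty for departing from the posterior. This combines Thompson (1933) sampling with the reward bias of Kumar and Becker (1982). They solve the problem for one asset and a Gaussian prior, with a temperature of order $1/t$. The solution contains the true Sharpe ratio, which they learn over many episodes.

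A Gaussian prior hides a restriction in this design. A finite KL penalty confines every draw to the support of the prior. An investor who believes that the Sharpe ratio is $b$ or $-b$ must therefore hold a full position even when the data favor neither sign. We ask what this restriction costs, whether reward bias can offset the cost, and how little averaging removes it.

The closest results on general priors concern unrandomized policies. Bäuerle and Grether (2017) show that a long-horizon power-utility investor is governed by an extreme point of the support. Au (2026) shows, at a fixed horizon, that the prior decides whether the Bayes-optimal portfolio has finite entropic cost. To our knowledge, no long-horizon exponent was previously known for posterior-guided sampling under a general prior.

Our contributions are the following.

- First, we compute the worst-case exponent of the KL-penalized criterion when the temperature is much smaller, and much larger, than $1/t$. In the second regime, even a policy that knows $\rho$ cannot improve on the exponent of Thompson sampling.
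- Second, we prove that the two exponents agree for one asset, which solves that case at every temperature. For two assets they can differ in sign. We also find the exact effect of earlier training episodes.
- Third, we obtain the sharp prior-free and dimension-free guarantee for averaged draws. Three draws always give an exponentially growing Sharpe ratio, and two do not.

Several ingredients have precedents. Averaging posterior samples appears in bandits (Pant et al., 2022), and the advantage of averaging over selection is familiar in aggregation theory (Juditsky et al., 2008). The action functional in Theorem 2 is of the type studied by Brenier (2016) and Ambrosio et al. (2020). Proposition 4 smooths the formula of Hopf (1965). Theorem 5 adapts the weighted $L^p$ method of Davies (1987), and its extremal example uses the ground state of Rosen and Morse (1932).

Section 2 gives the model, Section 3 treats reward bias, Section 4 treats averaging, and Section 5 concludes. All proofs are in the Appendix.

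## 2 Exploratory Formulation under a General Prior

### 2.1 Classical Benchmark

There are $d$ risky assets with known invertible volatility matrix $\sigma$. Under $\mathbb P_\rho$, the whitened cumulative excess return is $Z_t=\rho t+W_t$, where $W$ is a Brownian motion. Discounted wealth under the allocation $\pi$ satisfies $dX_t=\pi_t^\top\sigma\,dZ_t$. Fix a multiplier $w>x_0$ and put $Y_t=(X_t-w)/(x_0-w)$. The Sharpe ratio of terminal wealth is
$$SR_T=\frac{1-\mathbb E_\rho Y_T}{\sqrt{\operatorname{Var}_\rho Y_T}}.$$
The oracle feedback $\sigma^\top\pi_t=-\rho(X_t-w)$ gives $\mathbb E_\rho Y_T^2=e^{-|\rho|^2T}$ and $SR_T^{\rm or}=(e^{|\rho|^2T}-1)^{1/2}$.

### 2.2 Filtering and Exploratory Dynamics

The prior $p_0$ has compact support $K\subset\{|k|\le D\}$, where $D>0$. Write
$$\ell_k(t,z)=k\cdot z-\tfrac12|k|^2t,\qquad \ell=\log\int e^{\ell_k}p_0(dk),\qquad \Lambda=\max_{k\in K}\ell_k.$$
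The posterior is $p_t(dk)=e^{(\ell_k-\ell)(t,Z_t)}p_0(dk)$. For a law $\nu$, let $\bar\nu$ be its mean and $\operatorname{Var}\nu=\int|k-\bar\nu|^2d\nu$. The posterior mean and variance are $m=\nabla\ell$ and $v=\Delta\ell$, so
$$\operatorname{div}m=v,\qquad \partial_t\ell+\tfrac12\Delta\ell=-\tfrac12|m|^2.\tag{1}$$

Let $B$ be a scalar Brownian motion independent of $W$.

**Definition 1.** A *policy* is a process $q_t$ of probability laws on $\{|k|\le D\}$, progressively measurable for the filtration of $(Z,B)$. It is *anchored* if, almost surely, $q_t(K)=1$ for almost every $t$.

A draw from $q_t$ replaces $\rho$ in the oracle feedback. With $M_t=\bar q_t$ and $V_t=\operatorname{Var}q_t$, the exploratory dynamics and the criterion of Chen et al. (2026) become
$$dY_t=-Y_t\big(M_t\cdot dZ_t+\sqrt{V_t}\,dB_t\big),\qquad Y_0=1,$$
$$J_T(q;\rho)=\mathbb E_\rho\Big[Y_T^2\exp\int_0^T\lambda_t\,\mathrm{KL}(q_t\|p_t)\,dt\Big].$$
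The temperature $\lambda_t>0$ is a measurable deterministic function. Since $Y_T>0$, every policy with finite criterion is anchored. *Thompson sampling* is the policy $q_t=p_t$, which pays no penalty.

## 3 Long-Horizon Value of Reward Bias

An investor who does not know $\rho$ must use one policy for all $\rho\in K$. We therefore study
$$\mathcal J_T=\inf_q\sup_{\rho\in K}J_T(q;\rho).$$

### 3.1 Low and High Temperatures

Define
$$\chi_0=\max_{\nu\in\mathcal P(K)}\Big\{\operatorname{dist}(\bar\nu,K)^2-|\bar\nu|^2-\tfrac12\operatorname{Var}\nu\Big\}.\tag{2}$$
Let $\gamma=T^{-1/2}$, and let $y_t$ be the mean of the tempered posterior $\nu_t(dk)\propto e^{\gamma\ell_k(t,Z_t)}p_0(dk)$. Consider the policy
$$q_t^\circ(dk)\propto e^{-|k-y_t|^2/\lambda_t}\,p_t(dk).\tag{3}$$
It has the Gibbs form found by Chen et al. (2026), but its center is observable.

**Theorem 1.** (i) For every $T$, every anchored policy satisfies $\sup_{\rho\in K}\mathbb E_\rho Y_T^2\ge e^{\chi_0T}$.

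(ii) If $\limsup_{t\to\infty}t\lambda_t<c<\infty$, then, with $C$ depending only on $d$,
$$\limsup_{T\to\infty}\frac1T\log\sup_{\rho\in K}J_T(q^\circ;\rho)\le\chi_0+CD^2c\log(e+1/c).$$

The distance term in (2) is the price of anchoring. For $K=\{-b,b\}$, part (i) gives a loss of at least $e^{b^2T/2}$ at every horizon, whereas not trading gives a loss of one.

For the opposite regime, let $\Pi(x)$ be the set of points of $K$ nearest to $x$, and put $\varsigma(x)=\operatorname{dist}(0,\operatorname{conv}\Pi(x))$. Define
$$\chi(\rho)=-\inf_\zeta\Big\{2\Lambda(1,\zeta_1)+\int_0^1\Big[\tfrac12|\dot\zeta_\tau-\rho|^2+2\varsigma(\zeta_\tau/\tau)^2\Big]d\tau\Big\},\qquad \chi_\infty=\sup_{\rho\in K}\chi(\rho),\tag{4}$$
where $\zeta\in H^1([0,1];\mathbb R^d)$ and $\zeta_0=0$.

**Theorem 2.** (i) Under Thompson sampling, $T^{-1}\log\mathbb E_\rho Y_T^2\to\chi(\rho)$ uniformly in $|\rho|\le D$.

(ii) For each such $\rho$ and each $\varepsilon>0$, there is $c<\infty$ such that $\liminf_{t\to\infty}t\lambda_t>c$ implies
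$$\liminf_{T\to\infty}\frac1T\log\inf_qJ_T(q;\rho)\ge\chi(\rho)-\varepsilon.$$

The infimum in (ii) allows policies designed for the true $\rho$. By the two theorems, all limit points of $T^{-1}\log\mathcal J_T$ lie in $[\chi_0,\chi_\infty]$, and
$$\lim_{T\to\infty}\frac1T\log\mathcal J_T=\begin{cases}\chi_0,&t\lambda_t\to0,\\ \chi_\infty,&t\lambda_t\to\infty.\end{cases}$$
Both exponents depend on the prior only through its support.

### 3.2 Closed-Form Solution

**Theorem 3.** (i) Let $d=1$. If $0$ lies in a bounded component $(-a,b)$ of $\mathbb R\setminus K$, then
$$\chi_0=\chi_\infty=\max\Big\{-a^2,\,-b^2,\,\frac{6ab-a^2-b^2}{8}\Big\}.$$
Otherwise $\chi_0=\chi_\infty=-\operatorname{dist}(0,K)^2$.

(ii) In any dimension, $\chi_0=\chi_\infty=-\operatorname{dist}(0,K)^2$ if $K$ is convex.

(iii) For $K=\{(3,5),(3,-5),(5,0)\}\subset\mathbb R^2$, we have $\chi_0\le-5$ and $\chi_\infty\ge7/2$.

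With one asset, Thompson sampling thus has the optimal worst-case exponent at every temperature. This exponent is positive exactly when there is a gap at zero with
$$3-2\sqrt2<a/b<3+2\sqrt2.$$
With two assets, reward bias can turn exponential growth into exponential decay. The transition occurs at temperatures of order $1/t$, the scale chosen by Chen et al. (2026).

### 3.3 Training Episodes

Suppose that $N$ earlier episodes are available, so that $Z$ is observed from time $0$ and trading takes place on $[NT,(N+1)T]$.

**Proposition 4.** With the infimum taken over policies anchored on the trading interval,
$$\lim_{T\to\infty}\frac1T\log\inf_q\sup_{\rho\in K}\mathbb E_\rho Y_{(N+1)T}^2=\max_{\nu\in\mathcal P(K)}\Big\{\operatorname{dist}(\bar\nu,K)^2-|\bar\nu|^2-\frac{N+1}2\operatorname{Var}\nu\Big\}.$$

Since $\operatorname{dist}(\bar\nu,K)^2\le\operatorname{Var}\nu$, one episode rules out exponential growth. Three episodes give $-\operatorname{dist}(0,K)^2$, the oracle's worst-case exponent. The uniform law on $K=\{-b,b\}$ shows that both numbers are sharp.

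## 4 Averaged Sampling and Sharpe Ratio

We now drop the anchoring and use no training data. For $\eta\in[0,1]$, *$\eta$-sampling* is any policy with
$$M_t=m_t,\qquad V_t=\eta v_t.$$
The average of $n$ independent posterior draws has $\eta=1/n$, and the posterior mean has $\eta=0$. These rules do not use the horizon. Define
$$s=\frac{\sqrt{17+8\eta}-1}2,\qquad \xi=\min\Big\{3-s^2,\frac15\Big\},\qquad h=2-3\xi-\xi^2,\qquad \kappa(\eta)=\frac{\xi(1-3\xi)}h,$$
and write $\mathbb B(\rho,\delta)$ for the open ball.

**Theorem 5.** Consider $\eta$-sampling in any dimension $d$.

(i) There is $C=C(d,D)$ such that, for all $\rho\in K$, $T\ge1$ and $\delta>0$,
$$\mathbb E_\rho Y_T^2\le\frac{C\,T^{d/2}e^{C\delta T}}{p_0(\mathbb B(\rho,\delta))^2}\;e^{-\kappa(\eta)|\rho|^2T}.$$

(ii) For every $\rho\in K\setminus\{0\}$, $SR_T$ is eventually positive and
$$\liminf_{T\to\infty}\frac{\log SR_T}{\log SR_T^{\rm or}}\ge\kappa(\eta).$$

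(iii) Let $\rho\ne0$ and $\alpha=(9\xi-\xi^2-2)/h$. For the uniform prior on $\{\rho,\alpha\rho\}$, the ratio in (ii) converges to $\kappa(\eta)$.

| Draws averaged | 1 | 2 | 3 | 4 | $5,6,\dots,\infty$ |
|---|---|---|---|---|---|
| Guaranteed fraction $\kappa$ | $-1$ | $-0.1314$ | $0.0233$ | $0.0580$ | $1/17$ |
| Extremal atom $\alpha$ | $-3$ | $-1.519$ | $-0.838$ | $-0.292$ | $-3/17$ |

Under Thompson sampling, the Sharpe ratio can therefore decay as fast as the oracle's grows, and no faster. It grows exponentially for every prior and every nonzero $\rho\in K$ if and only if
$$\eta<\frac{\sqrt3-1}2.$$
Reducing $\eta$ below $\eta_1=\frac12\big(\sqrt{14/5}-6/5\big)\approx0.237$ does not improve the guarantee.

**Remark 1.** None of this is visible under a Gaussian prior. For $d=1$, a nondegenerate Gaussian prior and every $\eta$, we have $T^{-1}\log\mathbb E_\rho Y_T^2\to-\frac{\sqrt{17}-1}8\rho^2$. There the posterior variance is $O(1/t)$ on every path, whereas a gap in the support lets it stay of order one on rare paths.

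## 5 Conclusions

Over long horizons, the worst-case performance of posterior-guided exploration is decided by the geometry of the prior's support. Reward bias never improves the worst-case exponent with one asset, but can be decisive with two. Averaging three draws restores exponential growth of the Sharpe ratio for every compactly supported prior.

These results concern the exploratory dynamics as $T\to\infty$. They do not conflict with the convergence theorems of Chen et al. (2026), where $T$ is fixed and the number of episodes grows. For $d\ge2$ and $t\lambda_t\to c\in(0,\infty)$, we have bounded the exponent but have not identified it when $\chi_0<\chi_\infty$.

## References

- Ambrosio, L., Baradat, A., Brenier, Y. (2020). Monge–Ampère gravitation as a Γ-limit of good rate functions. arXiv:2002.11966.
- Au, A. (2026). Path-space robust Bayesian portfolio selection. arXiv:2606.24212.
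- Bäuerle, N., Grether, S. (2017). Extremal behavior of long-term investors with power utility. arXiv:1703.04423.
- Brenier, Y. (2016). A double large deviation principle for Monge–Ampère gravitation. *Bull. Inst. Math. Acad. Sin.* 11.
- Chen, K., Yu, X., Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.
- Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109.
- De Franco, C., Nicolle, J., Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. *Int. J. Theor. Appl. Finance* 22.
- Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.
- Hopf, E. (1965). Generalized solutions of non-linear equations of first order. *J. Math. Mech.* 14.
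- Huang, Y., Jia, Y., Zhou, X. Y. (2024). Mean–variance portfolio selection by continuous-time reinforcement learning. arXiv:2412.16175.
- Juditsky, A., Rigollet, P., Tsybakov, A. (2008). Learning by mirror averaging. *Ann. Statist.* 36.
- Karatzas, I., Shreve, S. (1991). *Brownian Motion and Stochastic Calculus*. Springer.
- Kumar, P. R., Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.
- Pant, K. A., Hegde, A., Srinivas, K. V. (2022). Thompson sampling with virtual helping agents. arXiv:2209.08197.
- Rosen, N., Morse, P. M. (1932). On the vibrations of polyatomic molecules. *Phys. Rev.* 42.
- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.
- Wang, H., Zhou, X. Y. (2020). Continuous-time mean–variance portfolio selection: a reinforcement learning framework. *Math. Finance* 30.
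- Xiong, J., Zhou, X. Y. (2007). Mean-variance portfolio selection under partial information. *SIAM J. Control Optim.* 46.
- Zhou, X. Y., Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl. Math. Optim.* 42.

## Appendix A. Auxiliary Estimates and Proofs for Reward Bias

Throughout, $d\mathbb P_\rho/d\mathbb P_0=e^{\ell_\rho(T,Z_T)}$ on the horizon $[0,T]$.

**Lemma 1.** (a) Let $u\in C^{1,2}$ have bounded gradient, and put
$$\mathcal A^u=\partial_tu+\tfrac12\Delta u+\tfrac12|\nabla u|^2+\int(|k|^2-2k\cdot\nabla u)\,dq_t.$$
Then $Y_t^2e^{u(t,Z_t)}=e^{u(0,0)}\mathcal E_t\exp\int_0^t\mathcal A^u$, where $\mathcal E$ is a positive $\mathbb P_0$-martingale with $\mathcal E_0=1$. Under $\mathbb Q=\mathcal E_T\mathbb P_0$, the process $Z-\int(\nabla u-2M)dt$ is a Brownian motion.

(b) For $k\in K$ and $\delta>0$,
$$\ell_k-\ell\le\delta(|z|+Dt)-\log p_0(\mathbb B(k,\delta))\le\delta(|z|+Dt)+C_\delta,$$
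where $C_\delta<\infty$ does not depend on $k$.

(c) Let $A=D(1+\sqrt{40d})$ and $\Omega_T=\{\sup_{t\le T}|Z_t|\le AT\}$. For every policy and $|\rho|\le D$,
$$\mathbb E_\rho[Y_T^2;\Omega_T^c]\le\sqrt{2d}\,e^{-5D^2T}.$$

*Proof.* (a) By Itô's formula, $\mathcal E$ is the stochastic exponential of $\int(\nabla u-2M)\cdot dZ-2\int\sqrt V\,dB$. The integrands are bounded, so Girsanov's theorem applies.

(b) Restrict the integral defining $\ell$ to $\mathbb B(k,\delta)$, and use $|\ell_k-\ell_{k'}|\le|k-k'|(|z|+Dt)$. A finite $\delta/2$-net of $K$ bounds the masses of these balls from below.

(c) Itô's formula gives $\mathbb E_\rho Y_T^4\le e^{10D^2T}$. The reflection principle gives $\mathbb P_\rho(\Omega_T^c)\le2d\,e^{-20D^2T}$. Apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1

(i) Let $\nu\in\mathcal P(K)$ have mean $y$. By Jensen's inequality, $\int e^{\ell_k}d\nu\ge e^{\ell_y-T\operatorname{Var}\nu/2}$ at time $T$. Hence
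$$\sup_{\rho\in K}\mathbb E_\rho Y_T^2\ge e^{-T\operatorname{Var}\nu/2}\,\mathbb E_yY_T^2.$$
For $u=\ell_y$ and an anchored policy,
$$\mathcal A^u=\int|k-y|^2dq_t-|y|^2\ge\operatorname{dist}(y,K)^2-|y|^2.$$
Apply Lemma 1(a) and maximize over $\nu$.

(ii) Take $u(t,z)=\gamma^{-1}\ell(\gamma t,\gamma z)$. Along $Z$ we have $\nabla u=y_t$, $\Delta u=\gamma\operatorname{Var}\nu_t$ and $\partial_tu=-\frac12(|y_t|^2+\operatorname{Var}\nu_t)$. Thus
$$\mathcal A^u+\lambda_t\mathrm{KL}(q^\circ_t\|p_t)=-\frac{1-\gamma}2\operatorname{Var}\nu_t-|y_t|^2+L_t,$$
where, by (3),
$$L_t=\int|k-y_t|^2dq_t^\circ+\lambda_t\mathrm{KL}(q_t^\circ\|p_t)=-\lambda_t\log\int e^{-|k-y_t|^2/\lambda_t}dp_t\le4D^2.$$
Restrict the last integral to the $\delta$-ball around a point of $\Pi(y_t)$, and use $dp_t/dp_0\ge e^{-2D|Z_t|-D^2t}$. On $\Omega_T$ this gives
$$L_t\le(\operatorname{dist}(y_t,K)+\delta)^2+\min\big\{4D^2,\ \lambda_t(C_\delta+C_1D^2T)\big\},\qquad C_1=3+2\sqrt{40d}.$$
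Since $\lambda_t\le c/t$ for large $t$, we obtain, uniformly on $\Omega_T$,
$$\frac1T\int_0^T(\mathcal A^u+\lambda_t\mathrm{KL})\,dt\le\chi_0+4D\delta+\delta^2+D^2\int_0^1\min\Big\{4,\frac{C_1c}\tau\Big\}d\tau+o(1).$$
The last integral is at most $Cc\log(e+1/c)$.

Lemma 1(b) at $(\gamma T,\gamma Z_T)$ gives $(\ell_\rho-u)(T,Z_T)\le\delta(A+D)T+C_\delta\sqrt T$ on $\Omega_T$, for all $\rho\in K$. Lemma 1(a) now bounds the contribution of $\Omega_T$ to $J_T$.

Because $\lambda_t\mathrm{KL}\le4D^2$, Lemma 1(c) bounds the contribution of $\Omega_T^c$ by $\sqrt{2d}\,e^{-D^2T}$. This is harmless, since $\chi_0\ge-D^2$. Let $T\to\infty$ and then $\delta\to0$. ∎

### Proof of Theorem 2

**Step 1: rescaling.** Only anchored policies need be considered. Let $\mathcal R$ be the weakly compact set of measures $q=q_\tau(dk)\,d\tau$ on $[0,1]\times K$, with $q_\tau\in\mathcal P(K)$ of mean $M_\tau$. For a continuous path $\omega$ starting at zero, set
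$$\zeta_\tau=\omega_\tau+\rho\tau-2\int_0^\tau M,\qquad F=\int(|k|^2-2\rho\cdot k)\,dq,\qquad G=\int(\Lambda-\ell_k)(\tau,\zeta_\tau)\,dq.$$
All three are jointly continuous in $(\omega,\rho,q)$, with the uniform norm on paths. Moreover $|F|\le3D^2$ and $G\ge0$.

Apply Lemma 1(a) with $u=\ell_\rho$, and let $\widetilde W$ be the resulting $\mathbb Q$-Brownian motion. Take $\omega_\tau=\widetilde W_{T\tau}/T$ and rescale time in the policy. Then $\zeta_\tau=Z_{T\tau}/T$ and
$$J_T(q;\rho)=\mathbb E^{\mathbb Q}\exp\Big\{TF+\int_0^T\lambda_t\mathrm{KL}(q_t\|p_t)\,dt\Big\}.\tag{5}$$
The law of $\omega$ does not depend on the policy. By Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3), it satisfies the large deviation principle with speed $T$ and good rate function $I(\omega)=\frac12\int_0^1|\dot\omega|^2$.

We have $\mathrm{KL}(q_t\|p_t)=\mathrm{KL}(q_t\|p_0)+\int(\ell-\ell_k)dq_t\ge\int(\ell-\ell_k)dq_t$. Lemma 1(b) and the homogeneity of $\Lambda$ and $\ell_k$ therefore give, for each fixed $t_0$,
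$$G\le\frac1{T^2}\int_{t_0}^T\mathrm{KL}(q_t\|p_t)\,dt+o(1),\tag{6}$$
uniformly over policies, $|\rho|\le D$ and bounded sets of $\omega$.

**Step 2: the zeros of $G$.** Since $m$ is Lipschitz in $z$, Thompson sampling defines an element of $\mathcal R$ for every $(\omega,\rho,T)$. By (6) and compactness, $G(\omega,\rho,\cdot)$ has a zero. A measure $q$ is a zero exactly when $q_\tau$ is carried, for almost every $\tau$, by $\Pi(\zeta_\tau/\tau)$, the set of maximizers of $k\mapsto\ell_k(\tau,\zeta_\tau)$.

Let $q$ and $q'$ be two zeros. Maximizers $k$ at $\zeta_\tau$ and $k'$ at $\zeta'_\tau$ satisfy $(k-k')\cdot(\zeta_\tau-\zeta'_\tau)\ge0$. Hence
$$\frac d{d\tau}|\zeta-\zeta'|^2=-4(M-M')\cdot(\zeta-\zeta')\le0.$$
So $\zeta=\zeta'$ and $M=M'$ almost everywhere. The second moments also agree, because $\tau\int|k|^2dq_\tau=2M_\tau\cdot\zeta_\tau-2\Lambda(\tau,\zeta_\tau)$. Thus $F$ takes a single value $\Phi(\omega,\rho)$ on the zeros.

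By compactness of $\mathcal R$, for each $(\omega,\rho)$ and $\varepsilon>0$ there is $r>0$ such that
$$\|\omega'-\omega\|+|\rho'-\rho|<r,\quad G(\omega',\rho',q)<r\quad\Longrightarrow\quad|F(\rho',q)-\Phi(\omega,\rho)|<\varepsilon.\tag{7}$$

**Step 3: the exponent.** Put $\tilde\chi(\rho)=\sup_\omega\{\Phi(\omega,\rho)-I(\omega)\}\ge-3D^2$. Consider Thompson sampling along sequences $T_n\to\infty$ and $\rho_n\to\rho$. By (6) and (7), each $\omega$ has a neighborhood on which $|F-\Phi(\omega,\rho)|<\varepsilon$ for large $n$. Schilder's lower bound and (5) give $\liminf T_n^{-1}\log J_{T_n}\ge\tilde\chi(\rho)$.

For the upper bound, cover the compact set $\{I\le6D^2\}$ by finitely many such neighborhoods. Choose them so small that $I\ge I(\omega)-\varepsilon$ on the closure of the one centered at $\omega$. Each contributes an exponent of at most $\tilde\chi(\rho)+2\varepsilon$. The complement of their union contributes at most $-3D^2$. Hence the limit is $\tilde\chi(\rho)$, and it is uniform because the sequences were arbitrary.

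For (ii), choose $\omega$ with $\Phi(\omega,\rho)-I(\omega)\ge\tilde\chi(\rho)-\varepsilon$. Take $r$ from (7) and set $c=12D^2/r$. Since $\lambda_t\ge c/T$ for $t_0\le t\le T$, (6) bounds the penalty in (5) from below by $cT(G-o(1))$ on the $r$-ball around $\omega$.

On this ball, either $G<r$ and (7) applies, or the penalty is at least $6D^2T$ for large $T$. In both cases the exponent in (5) is at least $T(\Phi(\omega,\rho)-\varepsilon)$, whatever the policy. Schilder's lower bound gives (ii) for $\tilde\chi$, with $2\varepsilon$ in place of $\varepsilon$.

**Step 4: identification.** By Step 2, $\tilde\chi(\rho)$ is the supremum of $F-I$ over $H^1$ paths $\zeta$ from zero and kernels $q_\tau$ carried by $\Pi(\zeta_\tau/\tau)$, with $\dot\omega=\dot\zeta-\rho+2M$.

For $k\in\Pi(\zeta_\tau/\tau)$, the nonnegative function $\tau'\mapsto(\Lambda-\ell_k)(\tau',\zeta_{\tau'})$ vanishes at $\tau$. Hence, for almost every $\tau$,
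$$\frac d{d\tau}\Lambda(\tau,\zeta_\tau)=k\cdot\dot\zeta_\tau-\tfrac12|k|^2\qquad\text{for all }k\in\Pi(\zeta_\tau/\tau).\tag{8}$$
Expanding $|\dot\omega|^2$ and using (8), we get
$$F-I=-2\Lambda(1,\zeta_1)-\int_0^1\big[\tfrac12|\dot\zeta-\rho|^2+2|M|^2\big]d\tau.$$
A measurable choice of $q_\tau$ attains the minimum $|M_\tau|=\varsigma(\zeta_\tau/\tau)$. Thus $\tilde\chi=\chi$. ∎

### Proof of Theorem 3

Theorems 1(i) and 2(i) give $\chi_0\le\chi_\infty$. Maximizing (4) over $\rho\in K$ and using (8), we have
$$-\chi_\infty=\inf_\zeta\int_0^1\Big[\tfrac12|\dot\zeta|^2+k\cdot\dot\zeta-\tfrac12|k|^2+2\varsigma(x)^2\Big]d\tau,\qquad x=\zeta_\tau/\tau,\quad k\in\Pi(x).\tag{9}$$
If $\Pi(x)=\{k\}$, the integrand equals $\frac12|\dot\zeta+k|^2+|k|^2\ge\operatorname{dist}(0,K)^2$. A point mass in (2) gives $\chi_0\ge-\operatorname{dist}(0,K)^2$. Nearest points of a convex set are unique, so (ii) follows.

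For $d=1$, the remaining case is $\Pi(x)=\{k_1,k_2\}$, where $x$ is one of the countably many midpoints of gaps of $K$. Almost everywhere on $\{\tau:\zeta_\tau=\tau x\}$ we have $\dot\zeta=x$, and the integrand equals
$$\tfrac18(k_1+k_2)^2+\tfrac12k_1k_2+2\varsigma(x)^2.$$
If $k_1k_2\ge0$, then $\varsigma(x)=\min|k_i|$, and this is at least $\operatorname{dist}(0,K)^2$. Otherwise $\{k_1,k_2\}=\{-a,b\}$, and it equals $(a^2+b^2-6ab)/8$. This proves the upper bound on $\chi_\infty$. The uniform law on $\{-a,b\}$ gives the value $(6ab-a^2-b^2)/8$ in (2), which completes (i).

In (iii), every $y\in\operatorname{conv}K$ has $y_1\ge3$. Comparison with $(5,0)$ gives $\operatorname{dist}(y,K)^2-|y|^2\le25-10y_1\le-5$, so $\chi_0\le-5$. For $\zeta_\tau=(-3\tau,0)$, we have $\Pi(x)=\{(3,\pm5)\}$ and $\varsigma(x)=3$. The integrand in (9) is then $\frac92-9-17+18=-\frac72$. ∎

### Proof of Proposition 4

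Put $T'=(N+1)T$. The lower bound follows as in Theorem 1(i), with Jensen's inequality applied at time $T'$.

For the upper bound, let $\vartheta$ be a probability law whose support is the compact convex set
$$\mathcal C=\Big\{\Big(\bar\nu,\tfrac12\int|k|^2d\nu\Big):\nu\in\mathcal P(K)\Big\}.$$
For $(y,j)\in\mathcal C$, define
$$H(y)=\operatorname{dist}(y,K)^2-\tfrac12|y|^2,\qquad g=y\cdot z-T'j+(T'-t)H(y),\qquad u=\gamma^{-1}\log\int e^{\gamma g}d\vartheta.$$
As in Lemma 1(b), $u\ge\max_{\mathcal C}g-o(T)$ uniformly for $t\le T'$ and $|z|\le AT'$. In particular, $u\ge\Lambda-o(T)$ at time $T'$.

Let $\langle\cdot\rangle$ denote the average under the law proportional to $e^{\gamma g}\vartheta$. Then $\langle g\rangle\ge u$, because $\gamma(\langle g\rangle-u)$ is a relative entropy. Comparing with the value of $g$ at $(\langle y\rangle,\langle j\rangle)\in\mathcal C$ gives
$$(T'-t)\big(H(\langle y\rangle)-\langle H\rangle\big)\le o(T).$$

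On the trading interval, play a measurably chosen point of $\Pi(\langle y\rangle)$. Since $\nabla u=\langle y\rangle$, we have $\mathcal A^u=H(\langle y\rangle)-\langle H\rangle+O(\gamma)$. This is bounded, so the last display gives $\int_{NT}^{T'}\mathcal A^u\le o(T)$ on $\Omega_{T'}$. By Lemma 1(a) and Jensen's inequality, uniformly in $\rho\in K$,
$$\mathbb E_\rho[Y_{T'}^2;\Omega_{T'}]\le e^{o(T)}\,\mathbb E_0e^{u(NT,Z_{NT})}\le e^{o(T)}\int e^{T[N|y|^2/2-(N+1)j+H(y)]}d\vartheta.$$
The bracket is the expression maximized in the statement. Lemma 1(c) handles the complement. ∎

## Appendix B. Proofs for Averaged Sampling

### Proof of Theorem 5

**Step 1: choice of parameters.** By Lemma 1(a) with $u=\ell_\rho$, the moment $\mathbb E_\rho Y_T^2$ is nondecreasing in $\eta$, because the $\mathbb Q$-law of $Z$ does not depend on $\eta$. Also, $\kappa$ is constant on $[0,\eta_1]$. It therefore suffices to prove (i) for $\eta\ge\eta_1$. Then
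$$s^2+s=4+2\eta,\qquad \xi=3-s^2\in[-1,\tfrac15].$$
Put $\theta=\eta/s$ and $P=1/\theta$. We have $1+\xi=(1-2\theta)s$, so $P\ge2$ and
$$h=s^2-(1+\xi)^2=4\theta(1-\theta)s^2,\qquad \beta:=\eta+\theta(1+\xi)=2\theta(1-\theta)s.\tag{10}$$

Take $u=(1-\xi)\ell+\xi\ell_\rho$. By (1), the drift and the rate in Lemma 1(a) are
$$\mathbf b=\xi\rho-(1+\xi)m,\qquad \mathcal A^u=U+\eta v,\qquad U=\tfrac12\big(|\mathbf b|^2-s^2|m|^2-\xi|\rho|^2\big).$$
Set $\tilde m=m+\xi(1+\xi)\rho/h$. Completing the square gives
$$U+\frac h2|\tilde m|^2=\frac12\Big(\xi^2-\xi+\frac{\xi^2(1+\xi)^2}h\Big)|\rho|^2=-\kappa|\rho|^2.\tag{11}$$

**Step 2: an $L^P$ estimate.** Choose a smooth $\varphi$ with $\mathbf 1_{\{|z|\le AT\}}\le\varphi\le\mathbf 1_{\{|z|\le AT+1\}}$. Let $f\ge0$ solve
$$\partial_tf+\tfrac12\Delta f+\mathbf b\cdot\nabla f+(U+\eta v)f=0,\qquad f(T,\cdot)=\varphi.$$
The coefficients and all their derivatives are bounded, being polynomials in posterior moments. Hence $f$ is a classical solution, and $f$, $\partial_tf$, $\nabla f$, $\nabla^2f$ have Gaussian decay in $z$ (Friedman, 1964, Chapters 1 and 9).

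Multiply by $f^{P-1}$ and integrate over $\mathbb R^d$. Since $\operatorname{div}\mathbf b=-(1+\xi)v$,
$$-\frac1P\frac d{dt}\int f^P=-\frac{P-1}2\int f^{P-2}|\nabla f|^2+\int(U+\beta v)f^P.$$
The posterior variance is a divergence, $v=\operatorname{div}\tilde m$, so the gradient term can absorb it:
$$\beta\int vf^P=-\beta P\int f^{P-1}\tilde m\cdot\nabla f\le\frac{P-1}2\int f^{P-2}|\nabla f|^2+\frac{\beta^2P^2}{2(P-1)}\int|\tilde m|^2f^P.$$
By (10), the last coefficient is $h/2$. By (11), it follows that
$$\|f(t,\cdot)\|_P\le e^{-\kappa|\rho|^2(T-t)}\|\varphi\|_P\le CT^{d/2}e^{-\kappa|\rho|^2(T-t)}.$$

The process $Y_t^2e^{u(t,Z_t)}f(t,Z_t)$ is a $\mathbb P_0$-martingale. Evaluate it at $t=1$ and apply the Cauchy–Schwarz inequality. Since $P\ge2$ and $Z_1$ has density at most one,
$$\mathbb E_0[Y_T^2e^{u(T,Z_T)};\Omega_T]\le C\|f(1,\cdot)\|_P\le CT^{d/2}e^{-\kappa|\rho|^2T}.$$
Finally, $\ell_\rho-u=(1-\xi)(\ell_\rho-\ell)$ with $0<1-\xi\le2$. Parts (b) and (c) of Lemma 1 now give (i).

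**Step 3: the first moment.** For any $\eta$, take $u=\frac12(\ell+\ell_\rho)$. Under $\mathbb P_0$, the relative drift of $Y_te^{u(t,Z_t)}$ is
$$\partial_tu+\tfrac12\Delta u+\tfrac12|\nabla u|^2-m\cdot\nabla u=-\tfrac58|m|^2-\tfrac14m\cdot\rho-\tfrac18|\rho|^2\le-\tfrac1{10}|\rho|^2.$$
With Lemma 1(b) and (c), this gives
$$0<\mathbb E_\rho Y_T\le e^{-|\rho|^2T/10+o(T)}.\tag{12}$$
For $\rho\neq0$, therefore, $SR_T\ge(1-o(1))(\mathbb E_\rho Y_T^2)^{-1/2}$. Part (i), with $\delta\to0$, proves (ii).

**Step 4: sharpness for $\eta\ge\eta_1$.** For the prior in (iii), only the component of $Z$ along $\rho$ matters. By Brownian scaling we may take $d=1$ and $\rho=1$. The atoms are $\mu\pm r$, where
$$\mu=\xi s^2/h,\qquad r=2(1-3\xi)/h,\qquad \mu+r=1.$$
With $x=z-\mu t$, we have $m=\mu+r\tanh(rx)$ and $v=r^2(1-\tanh^2(rx))$. Choose
$$u=\ell_\mu+(2-s)\log\cosh(rx)+(2-4/s)\mu x.$$
Under the corresponding $\mathbb Q$, the process $x_t=Z_t-\mu t$ has drift $\psi(x)=-sr\tanh(rx)-4\mu/s$. Substitution gives
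$$\mathcal A^u=\tfrac12\psi^2-m^2-2\mu m+\frac{s^2-2}2v=\frac{s^2-2}2r^2+\Big(\frac8{s^2}-3\Big)\mu^2,$$
which is constant.

Since $\xi\le\frac15$, we have $2|\xi|\le1-3\xi$, that is, $4|\mu|\le s^2r$. So $x\psi(x)$ is bounded above, and Itô's formula gives $\mathbb E^{\mathbb Q}x_T^2=O(T)$. Moreover, $(\ell_1-u)(T,Z_T)\ge-r^2T/2-C|x_T|$. By Lemma 1(a) and Jensen's inequality,
$$\liminf_{T\to\infty}\frac1T\log\mathbb E_1Y_T^2\ge\mathcal A^u-\frac{r^2}2=-\frac\xi2r^2-\frac{1-3\xi}{s^2}\mu^2=-\kappa.$$

**Step 5: sharpness for $\eta<\eta_1$.** Now $\alpha=-3/17$, and the midpoint of the atoms is $7/17$. Under $\mathbb P_y$ with $y<7/17$, we have $m_t\to\alpha$ and $v_t\to0$ almost surely. By Jensen's inequality,
$$\log\mathbb E_1Y_T^2\ge\mathbb E_y\big[2\log Y_T+(\ell_1-\ell_y)(T,Z_T)\big]=-\big(2\alpha y+\alpha^2+\tfrac12(1-y)^2\big)T+o(T).$$
As $y\uparrow7/17$, the last bracket tends to $(-42+9+50)/289=1/17$.

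In both cases, (i) now gives $T^{-1}\log\mathbb E_\rho Y_T^2\to-\kappa|\rho|^2$. Since $\kappa\le\frac1{17}<\frac15$, (12) shows that $\operatorname{Var}_\rho Y_T\sim\mathbb E_\rho Y_T^2$. This proves (iii). ∎

### Proof of Remark 1

For the prior $N(m_0,1/t_0)$, put $\hat t=t+t_0$ and $\hat z=z+m_0t_0$. Then $m=\hat z/\hat t$ and $v=1/\hat t$. We solve $\mathcal A^u=0$, $u(T,\cdot)=\ell_\rho(T,\cdot)$, with $u=g\hat z^2/(2\hat t)+f\hat z+j$. In the variable $\tau=\log((T+t_0)/\hat t)$, the equations are
$$g'=g^2-5g+2,\qquad f'=(g-2)f,\qquad j'=\tfrac12\hat tf^2+\tfrac12g+\eta,$$
with $g(0)=0$, $f(0)=\rho$ and $j(0)=-\rho^2T/2+O(1)$.

The solution $g$ increases to $(5-\sqrt{17})/2$. Both $e^{-\tau}f^2$ and $g'$ solve $y'=(2g-5)y$, so $e^{-\tau}f^2=\rho^2g'/2$. The integrands of $\mathcal E$ grow linearly in $Z$, so $\mathcal E$ is still a martingale (Karatzas and Shreve, 1991, Corollary 3.5.16). Therefore
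$$\frac1T\log\mathbb E_\rho Y_T^2=\frac{u(0,0)}T\longrightarrow\Big(-\frac12+\frac{5-\sqrt{17}}8\Big)\rho^2=-\frac{\sqrt{17}-1}8\rho^2.\qquad∎$$
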